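# On Width, Dimension and the Limits of PAC-Bayes Margin Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much can be proved by derandomising PAC-Bayesian bounds with margins when the prior and the randomised proxies are unrestricted. Consider ReLU networks with two hidden layers of width $h$, within Frobenius distance $B$ of a Gaussian initialisation. The best achievable complexity term at margin $\gamma$ is $hB^2/\gamma^2$ up to logarithms, so this method cannot remove the width factor from existing bounds. Even a prior that knows the data distribution leaves a factor $\sqrt h$, on distributions where uniform convergence needs only logarithms of the width. For linear prediction with trace and Schatten norms we find the optimal exponents under both kinds of prior. In particular, trace-norm classifiers on $n\times n$ matrices generalise from $\log n$ examples, but need $\sqrt n$ for a PAC-Bayes certificate, or $n^{1/4}$ with a distribution-dependent prior. The same exponents govern differentially private learning.

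## 1 INTRODUCTION

PAC-Bayesian theory bounds the risk of a randomised predictor through its Kullback–Leibler divergence from a prior. Margins extend such bounds to deterministic predictors, because a confident predictor can be replaced by a noisy proxy that makes nearly the same decisions. This argument gives margin bounds for the support vector machine (Langford and Shawe-Taylor, 2003) and for deep ReLU networks (Neyshabur et al., 2018).

Biggs and Guedj (2022) made it a general method. They measure the complexity of a predictor by the least divergence from the prior among all proxies whose outputs concentrate around its own. Their ReLU bound, like its predecessor, carries a factor of the width, and they close by asking for better concentration results that would improve it. Their one lower bound concerns proxies that never fail. It says nothing once a small failure probability is allowed, and this allowance is what removes the dimension for Euclidean linear prediction.

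Is the width factor caused by the choice of Gaussian proxies, or by PAC-Bayes itself? We show that no choice of prior and proxy avoids it, even at a Gaussian initialisation. We also show that PAC-Bayes is exponentially suboptimal for a standard convex problem, linear prediction under a trace-norm constraint. Distribution-dependent priors (Catoni, 2007) help, but only by a square root.

The table gives the number of examples needed for a non-trivial guarantee, omitting logarithms that multiply a power. Here $1/p+1/q=1$.

| Class | Uniform convergence | Distribution-dependent prior | Data-free prior |
|---|---|---|---|
| Trace norm, $n\times n$, fixed margin | $\log n$ (known) | $n^{1/4}$ | $n^{1/2}$ |
| Schatten norm, $1<p<2$ | $\gamma^{-2}$ (known) | $\gamma^{-\max(2,q/2)}$ | $\gamma^{-q}$ |
| ReLU, two hidden layers | $B^2/\gamma^2$ suffices on the hard distributions | at least $\sqrt h\,B^2/\gamma^2$ | $hB^2/\gamma^2$ |

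**Contributions and structure.** In Section 2 we reduce lower bounds for all priors and posteriors to a statement about one fixed classifier. We apply the reduction to the following.

- **Section 3:** linear prediction with trace and Schatten norms. We give matching upper bounds, and deduce the cost of private learning, including for quantum states.
- **Section 4:** ReLU networks near a Gaussian initialisation. We show that the bounds of Neyshabur et al. (2018) and Biggs and Guedj (2022) are optimal for their method in width, distance and margin simultaneously.

Section 5 concludes. Earlier work is discussed alongside each result.

**Notation.** Examples $(x,y)$, with $y\in\{\pm1\}$, are drawn from $\mathcal D$, and $S\sim\mathcal D^m$ is the sample. For a real-valued predictor, $L_\gamma(f)=\mathbb P\{yf(x)\le\gamma\}$ and $L=L_0$. Hats denote empirical versions, and $L(Q)=\mathbb E_{g\sim Q}L(g)$. Given a class $\mathcal F$, we call $\mathcal D$ *separable* if $L_\gamma(f)=0$ for some $f\in\mathcal F$.

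A *learner* maps $S$ measurably to a posterior $Q_S$. Priors and posteriors may live on any standard Borel family of predictors, which need not be contained in $\mathcal F$. Two samples are *neighbours* if they differ in one example.

For matrices, $\|\cdot\|_p$ is the $\ell_p$ norm of the singular values, so $\|\cdot\|_\infty$ is the spectral norm and $\|\cdot\|_F=\|\cdot\|_2$. The letters $\xi,\xi',\dots$ denote independent standard Gaussian vectors or matrices. Positive constants $c,C$ may change between lines and are absolute unless subscripted by $p$. Standard concentration inequalities and random matrix estimates are as in Vershynin (2018).

## 2 LOWER BOUNDS FOR EVERY PRIOR

In Section 2.1 we define the quantities to be bounded, and in Section 2.2 we prove the reduction.

**Technical overview.** We draw the data distribution at random, indexed by a Gaussian vector $\omega$, so that any fixed classifier is accurate with probability at most $e^{-\Lambda}$. A data-free prior then gives accurate classifiers mass about $e^{-\Lambda}$, and an accurate posterior must pay a divergence of order $\Lambda$.

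A distribution-dependent prior knows $\omega$, but the learner sees only a noisy copy of it. Hypercontractivity shows that two parties holding correlated Gaussians can seldom agree on such a rare object. This leaves a divergence of order $\Lambda/m$.

**Related work.** Livni and Moran (2020) proved that PAC-Bayes cannot certify thresholds. Their problem has no margin, and their bound grows extremely slowly with the domain. Haghifam et al. (2023) and Livni (2023) give limitations in stochastic convex optimisation, where the output must be a parameter vector.

The data-free half of our reduction is the familiar link between priors, pure privacy and one-way communication (Beimel et al., 2013; Feldman and Xiao, 2015). The other half adapts the hypercontractive argument of Bogdanov and Mossel (2011). It is a high-probability relative of the data-processing bounds on memorisation of Feldman et al. (2025).

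### 2.1 The cost of a certificate

A distribution $P$ is a $(\gamma,\epsilon)$-*proxy* for $f$ if
$$\mathbb P_{g\sim P}\{y(f(x)-g(x))>\gamma/2\}\le\epsilon\quad\text{for all }(x,y).$$
It then satisfies $L(P)\le L_{\gamma/2}(f)+\epsilon$, and likewise on any sample. The approximating KL-projection of Biggs and Guedj (2022), $\kappa(f,P_0;\gamma,\epsilon)$, is the infimum of $\operatorname{KL}(P,P_0)$ over these proxies. Its best value over the class is
$$\kappa^*=\inf_{P_0}\sup_{f\in\mathcal F}\kappa(f,P_0;\gamma,10^{-3}).$$
We also allow PAC-Bayesian arguments that use no proxy.

**Definition 1.** The number $m_{\rm free}$ is the least $m$ for which there are a learner and a prior $P_0$ such that, for every separable $\mathcal D$, with probability at least $9/10$,
$$L(Q_S)\le1/10\qquad\text{and}\qquad\operatorname{KL}(Q_S,P_0)\le m/100.$$
The number $m_{\rm oracle}$ is defined in the same way, with $P_0$ allowed to depend on $\mathcal D$.

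Our upper bounds use the following standard facts.

**Lemma 1.** *We have $m_{\rm free}\le C(\kappa^*+1)$. Suppose further that for each $m$ some learner has $\hat L(Q_S)\le1/100$ on separable samples and $\operatorname{KL}(Q_S,Q_{S'})\le\Gamma/m^2$ for all neighbours. Then the prior $P_0=\mathbb E_SQ_S$ satisfies $\mathbb E\operatorname{KL}(Q_S,P_0)\le\Gamma/m$, and $m_{\rm oracle}\le C(\sqrt\Gamma+1)$.*

*Proof.* For $m\ge8$, the bound of Maurer (2004) and Pinsker's inequality give, with probability $1-\delta$ and for all $Q$,
$$L(Q)\le\hat L(Q)+\sqrt{\frac{\operatorname{KL}(Q,P_0)+\log(2\sqrt m/\delta)}{2m}}.$$
The first claim follows by taking a proxy of any $f$ with $\hat L_\gamma(f)=0$.

For the second, write $S=(z_1,\dots,z_m)$ and draw $g\sim Q_S$. Independence of the examples gives
$$\mathbb E\operatorname{KL}(Q_S,P_0)=I(S;g)\le\sum_i I(z_i;g\mid z_{-i})\le\Gamma/m.$$
Markov's inequality and the first display complete the proof. ∎

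### 2.2 Elusive families

**Definition 2.** Let $(\mathcal D_\omega)$ be indexed by a standard Gaussian vector $\omega$, with risks $L^\omega$. The family is $(\Lambda,\eta)$-*elusive* if:

- **(E1)** every fixed predictor $g$ has $\mathbb P_\omega\{L^\omega(g)\le0.45\}\le e^{-\Lambda}$;
- **(E2)** there are predictors $f_\omega$ with $\mathbb P\{f_\omega\notin\mathcal F\text{ or }yf_\omega(x)\le\gamma\}\le\eta$, where the probability is over $\omega$ and $(x,y)\sim\mathcal D_\omega$.

It has *resolution* $M$ at sample size $m$ if some randomised procedure, given only $\omega+M^{-1/2}\xi$, produces a sample whose law for each $\omega$ is within total variation $1/100$ of $\mathcal D_\omega^m$.

It suffices to check (E1) for $\pm1$-valued $g$, for which the event reads $\mathbb E[yg(x)\mid\omega]\ge0.1$. Also, $k$ independent copies $\omega+\epsilon\xi_i$ can be generated from their mean without knowing $\omega$. A sample built from such copies therefore has resolution $k/\epsilon^2$.

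**Theorem 1.** *Suppose there is a $(\Lambda,\eta)$-elusive family.*

**"Data-free."** *If $\eta\le10^{-5}$, then for every prior $P_0$ there is a separable $\mathcal D$ such that every $Q$ with $L(Q)\le1/3$ has $\operatorname{KL}(Q,P_0)\ge\Lambda/4-1$. In particular, both $\kappa^*$ and $m_{\rm free}$ are at least $\Lambda/4-1$.*

**"Oracle."** *If $\eta\le10^{-5}/m$ and the resolution at sample size $m$ is $M$, then for every learner there is a separable $\mathcal D$ such that, for every prior $P_0$,*
$$\mathbb P_S\Big\{L(Q_S)\le\frac13\ \text{ and }\ \operatorname{KL}(Q_S,P_0)\le\frac{\Lambda}{32M+16}-3\Big\}\le\frac15.$$

*Proof.* Take $m=1$ for the first part. Let $\Omega$ be the set of $\omega$ for which the conditional failure probability in (E2) is at most $10^{-3}/m$. Then $\mathbb P(\Omega)\ge0.99$. We will choose $\omega\in\Omega$ and let $\mathcal D$ be $\mathcal D_\omega$ conditioned on $yf_\omega(x)>\gamma$. This distribution is separable and within total variation $10^{-3}/m$ of $\mathcal D_\omega$.

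Put $G_\omega=\{g:L^\omega(g)\le0.45\}$. If $L(Q)\le1/3$, then $L^\omega(Q)\le0.335$, and Markov's inequality gives $Q(G_\omega)\ge1/4$.

For the first part, (E1) gives $\mathbb E_\omega P_0(G_\omega)\le e^{-\Lambda}$. Choose $\omega\in\Omega$ with $P_0(G_\omega)\le2e^{-\Lambda}$. By data processing,
$$\operatorname{KL}(Q,P_0)\ge Q(G_\omega)\log\frac1{P_0(G_\omega)}-\log2\ge\frac\Lambda4-1.$$
This applies to every proxy of $f_\omega$, which gives the bound on $\kappa^*$.

For the second part, let $\tilde S$ be the sample simulated from $\zeta=\omega+M^{-1/2}\xi$. Define
$$R_\zeta=\mathbb E[Q_{\tilde S}\mid\zeta],\qquad P_\omega=\mathbb E[R_\zeta\mid\omega],\qquad\nu=\mathbb ER_\zeta,\qquad\Lambda'=\frac{\Lambda}{4M+2}.$$
The law of $\zeta$ given $\omega$ is equivalent to its marginal law, so $P_\omega$ has a density $p_\omega$ with respect to $\nu$. Let $r_\zeta$ be the density of the absolutely continuous part of $R_\zeta$.

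The squared correlation between $\omega$ and $\zeta$ is $\rho^2=M/(M+1)$. For events $E$ depending on $\zeta$ and $\mathcal A$ depending on $\omega$, Gaussian hypercontractivity (Nelson, 1973) gives
$$\mathbb P(E\cap\mathcal A)\le\mathbb P(E)^{1/2}\,\mathbb P(\mathcal A)^{1/(1+\rho^2)},\qquad\frac1{1+\rho^2}=\frac12+\frac1{4M+2}.$$
Fix $g$ and $t>0$. Using (E1) and the arithmetic–geometric mean inequality,
$$\mathbb P\{r_\zeta(g)>t,\ p_\omega(g)>t,\ g\in G_\omega\}\le e^{-\Lambda'}\,\frac{\mathbb P\{r_\zeta(g)>t\}+\mathbb P\{p_\omega(g)>t\}}2.$$
Integrating over $t$ and $g\sim\nu$ yields $\mathbb E(R_\zeta\wedge P_\omega)(G_\omega)\le e^{-\Lambda'}$, where $\wedge$ is the minimum of two measures. The minimum is concave, and $\tilde S$ is independent of $\omega$ given $\zeta$, so the same bound holds with $Q_{\tilde S}$ in place of $R_\zeta$. Choose $\omega\in\Omega$ with
$$\mathbb E\big[(Q_{\tilde S}\wedge P_\omega)(G_\omega)\mid\omega\big]\le2e^{-\Lambda'}.$$

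Now take any $P_0$ and any $K\ge0$. We have $P_0\le100P_\omega$ outside a set of $P_\omega$-measure at most $0.01$, and $P_\omega$ is the marginal law of $g\sim Q_{\tilde S}$. Wherever also $Q_{\tilde S}\le e^KP_0$, we have $Q_{\tilde S}\le100e^K(Q_{\tilde S}\wedge P_\omega)$. Replacing $\tilde S$ by $S\sim\mathcal D^m$ costs at most $0.011$ in total variation. Hence
$$\mathbb P_{S,\,g\sim Q_S}\Big\{g\in G_\omega,\ \frac{dQ_S}{dP_0}(g)\le e^K\Big\}\le0.021+200e^{K-\Lambda'},\tag{1}$$
where the derivative is taken to be infinite on the singular part.

The event in the theorem is empty unless $\Lambda'\ge24$, in which case we set $K=\Lambda'-16$. On that event,
$$\mathbb E_{Q_S}\Big(\log\frac{dQ_S}{dP_0}\Big)_+\le\operatorname{KL}(Q_S,P_0)+1\le K/8.$$
So the event in (1) has $Q_S$-probability at least $1/4-1/8$. The event in the theorem therefore has probability at most $8(0.021+200e^{-16})<1/5$. ∎

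**Remark.** Theorem 1 concerns posteriors computed from the sample, and priors independent of the sample. It does not restrict priors trained on part of the data, which include ordinary hold-out validation as a special case.

## 3 LINEAR PREDICTION WITH MATRICES

Let $\mathcal S_p$ be the class of predictors $X\mapsto\langle W,X\rangle$ on $n\times n$ matrices, with $\|W\|_p\le1$ and $\|X\|_q\le1$. Rademacher arguments give margin bounds with complexity $O(\gamma^{-2}\log n)$ for $p=1$ and $O(q\gamma^{-2})$ for $1<p\le2$ (Kakade et al., 2012).

**Theorem 2.** *For $\mathcal S_1$, with $\gamma\le1/100$ and $n$ sufficiently large,*
$$c\sqrt n\le\kappa^*,\,m_{\rm free}\le C\gamma^{-2}\sqrt n,\qquad cn^{1/4}\le m_{\rm oracle}\le C\gamma^{-2}n^{1/4}\log n.$$

**Theorem 3.** *For $\mathcal S_p$, with $1<p<2$, $\gamma\le c_p$ and $n\ge\gamma^{-2q}$,*
$$c_p\gamma^{-q}\le\kappa^*,\,m_{\rm free}\le C_p\gamma^{-q},$$
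$$c_p\gamma^{-\max(2,q/2)}\le m_{\rm oracle}\le C_p\gamma^{-\max(2,q/2)}\log^3(1/\gamma).$$
*The upper bounds hold for every $n$.*

Data-free priors thus give the wrong margin exponent for every $1<p<2$. Distribution-dependent priors recover the right one exactly when $p\ge4/3$. Both theorems use the same family of distributions.

**Lemma 2.** *Let $1\le p<2$, $1\le r\le\sqrt n/10$ and $\gamma\le(r/n)^{1/q}/100$, with $n$ sufficiently large. Then $\mathcal S_p$ has a $(\sqrt n/100,\,e^{-cn})$-elusive family with resolution $m$ at sample size $m$.*

*Proof.* Let $X$ have independent $\mathcal N(0,1/n)$ entries, let $U,Z$ be standard Gaussian $n\times r$ matrices, and put
$$V=XU+Z,\qquad\Sigma=I+U^\top U/n,\qquad\tilde V=V\Sigma^{-1/2}.$$
Given $U$, the rows of $V$ are independent $\mathcal N(0,\Sigma)$, so the pair $(U,\tilde V)$ is standard Gaussian. So is
$$\omega=(\omega_1,\omega_2)=\big((U,\tilde V)+\xi'\big)/\sqrt2.$$
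Let $y$ be an independent sign, and let $\mathcal D_\omega$ be the law of $(yX/(3n^{1/q}),\,y)$ given $\omega$. The input is replaced by zero if $\|X\|_\infty>3$.

Given $\omega$, the pair $(U,\tilde V)$ is distributed as $(\omega+\xi)/\sqrt2$. Given this pair, $X$ is independent of $\omega$. Each example therefore needs one noisy copy of $\omega$, and the resolution is $m$.

To check (E2), take $W_\omega=\omega_2\omega_1^\top/(9nr^{1/p})$. With probability $1-e^{-cn}$,
$$\|X\|_\infty\le3,\qquad\|\omega_i\|_\infty\le3\sqrt n,\qquad\|U^\top U/n-I\|_\infty\le0.01,$$
and in particular $\|W_\omega\|_p\le1$. Given such a $U$, the inner product $\langle\tilde V,XU\rangle$ is a sum over $n$ independent rows. Each term has mean $\operatorname{tr}(\Sigma^{-1/2}(\Sigma-I))\ge0.7r$ and sub-exponential norm $O(r)$. By Bernstein's inequality, the sum exceeds $0.68nr$ with probability $1-e^{-cn}$.

The other three terms in $2\langle\omega_2,X\omega_1\rangle$ involve $\xi'$. Each is a conditionally centred Gaussian whose variance is $O(nr)$ with probability $1-e^{-cn}$. Hence $\langle\omega_2,X\omega_1\rangle\ge0.3nr$ with probability $1-e^{-cn}$. The margin is then at least $(r/n)^{1/q}/90>\gamma$.

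To check (E1), fix a $\pm1$-valued $g$. Averaging $yg(\cdot)$ over $y$ gives an odd function $\bar g(X)$ with values in $[-1,1]$. Let $\mathcal A$ be the event $\mathbb E[\bar g(X)\mid\omega]\ge0.1$, suppose $\alpha=\mathbb P(\mathcal A)>0$, and put $F(X)=\mathbb P(\mathcal A\mid X)$. Since $\mathbb E\bar g=0$, the Gaussian $L_1$ Poincaré inequality (Pisier, 1986) gives
$$0.1\alpha\le\mathbb E[F\bar g]\le\mathbb E|F-\alpha|\le\sqrt{\frac\pi{2n}}\;\mathbb E\|\nabla F\|_F.\tag{2}$$

Given $X$, the log-density of $(U,V)$ has gradient $(V-XU)U^\top=ZU^\top$ in $X$. The law of $\omega$ given $(U,V)$ does not involve $X$, so $\nabla F=\mathbb E[\mathbf 1_{\mathcal A}ZU^\top\mid X]$. If $H$ has singular values $s_i$ and $\|H\|_F=1$, then
$$\mathbb E\exp\big(\tfrac12\langle H,ZU^\top\rangle\big)=\prod_i(1-s_i^2/4)^{-r/2}\le e^{r/4}.$$
Jensen's inequality now gives
$$\mathbb E[\langle H,ZU^\top\rangle\mid\mathcal A,X]\le2\log(1/F)+r/2,$$
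and therefore $\|\nabla F\|_F\le F(2\log(1/F)+r/2)$. This bound is concave in $F$, so (2) implies
$$0.1\le\sqrt{\frac\pi{2n}}\Big(2\log\frac1\alpha+\frac r2\Big).$$
As $r\le\sqrt n/10$, we obtain $\log(1/\alpha)\ge\sqrt n/100$. ∎

*Proof of the lower bounds in Theorems 2 and 3.* With resolution $m$, Theorem 1 gives $\kappa^*,m_{\rm free}\ge c\Lambda$ and $m_{\rm oracle}\ge c\sqrt\Lambda$. Its condition on $\eta$ holds for all $m\le\Lambda$.

For $p=1$ take $r=1$. For $p>1$ take $r=\lfloor(100\gamma)^{-q}/100\rfloor$ and apply Lemma 2 in a square block of side $100r^2$, which gives $\Lambda=r/10$. Finally, matrices with a single non-zero row form a Euclidean space. There $\lfloor\gamma^{-2}/2\rfloor$ points are shattered with margin greater than $\gamma$, so every learner needs $c\gamma^{-2}$ examples. ∎

**Upper bounds.** These are proved in Appendix A. For the trace norm we add noise to a square root of the weights. For $p>1$ we use a spectral feature map into a Hilbert space. To reach the oracle exponent, we then release the weights one spectral scale at a time and refit the remaining scales after each release.

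**Privacy.** A learner is $(1,\delta)$-*differentially private* if $Q_S(E)\le e\,Q_{S'}(E)+\delta$ for all neighbours and all events $E$. Say that it *succeeds* if, on every separable distribution, its output has error at most $1/3$ with probability at least $1/2$. The following is proved in Appendix C.

**Corollary 1.** *In Theorems 2 and 3, the bounds on $m_{\rm free}$ also hold for the sample size of a successful $(1,0)$-private learner. The lower bounds on $m_{\rm oracle}$ hold for successful $(1,\delta)$-private learners whenever $\delta\le1/(8m)$, and the upper bounds hold with an extra factor $\log(2/\delta)$.*

Lemma 2 with $r=1$ uses rank-one weights. After normalisation, the dilation in Appendix A.1 turns these into pure quantum states, and the inputs into observables. So for a state on $k$ qubits, privately learning the signs of expectation values that are bounded away from zero takes $2^{k/2}$ examples under pure privacy and $2^{k/4}$ under approximate privacy, up to polynomial factors in $k$ and $\log(1/\delta)$. Without privacy, $O(k)$ examples suffice (Aaronson, 2007).

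**Related work.** The data-free rate $\sqrt n$ is the learning counterpart of known bounds on simulating one-way quantum communication (Raz, 1999; Gavinsky et al., 2007; Gosset and Smolin, 2019), and we do not claim that exponent as new. Lemma 2 shows that the hardness persists up to rank $\sqrt n$, which Theorem 3 requires: rank one would give only $\gamma^{-q/2}$ for data-free priors. Our estimate of $\nabla F$ follows the treatment of Fisher information by Barnes et al. (2020).

For vectors in $\ell_p$ with $p<2$, the one-way communication cost is of order $\gamma^{-2}$ up to logarithms (Andoni et al., 2023). The loss in Theorem 3 is therefore specific to matrices. Arunachalam et al. (2021) showed that private learning of quantum states implies online learning, and Corollary 1 rules out a polynomial converse. A recent preprint separates these two models using partial classes built from random graphs (arXiv:2612.36889).

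## 4 RELU NETWORKS NEAR INITIALISATION

We now consider networks
$$f(x)=W_3\big(W_2(W_1x)_+\big)_+,\qquad x\in\mathbb R^{2h},\quad\|x\|\le1,$$
with two hidden layers of width $h$ and a scalar output. The initial matrices $W_i^0$ have independent $\mathcal N(0,1/h)$ entries. Let $\mathcal N_B$ consist of the networks with $\|W_i-W_i^0\|_F\le B$ and $\|W_i\|_\infty\le4$ for each $i$. Priors and learners may depend on the initialisation in any way.

**Theorem 4.** *For all sufficiently large even $h$, the following holds with probability at least $1-e^{-c\sqrt h}$ over the initialisation. Let $B\ge3$ and $B/\sqrt h\le\gamma\le c/\log h$, and put $\Delta=B^2/\gamma^2$. Then, for $\mathcal N_B$,*
$$\frac{c\,h\Delta}{\log^2h}\le\kappa^*,\,m_{\rm free}\le Ch\Delta,\qquad\qquad m_{\rm oracle}\ge\frac{c\sqrt h\,\Delta}{\log^3h}.$$
*The lower bounds are witnessed by separable distributions on which, for every $m$, with probability at least $1-\delta$ and for all $f\in\mathcal N_B$,*
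$$L(f)\le\hat L_\gamma(f)+C\sqrt{\frac{\Delta\log^3h+\log(1/\delta)}m}+e^{-\sqrt h}.\tag{3}$$

The upper bound uses isotropic Gaussian proxies, as in Neyshabur et al. (2018) and Biggs and Guedj (2022, Theorem 6). On this class, no other prior and proxies improve on them by more than $\log^2h$. The condition $\gamma\ge B/\sqrt h$ only says that $h\Delta$ is at most of the order of the number of parameters.

**Remark.** The hard distributions depend on the initialisation. This matches the bounds under discussion, which fix the prior matrices and then hold for every distribution. The quantity $\kappa^*$ involves no data distribution at all. Inequality (3) is asserted only for the hard distributions. It shows that on them the obstruction comes from PAC-Bayes, since the networks themselves generalise.

**Proof outline.** The target network adds a hidden vector $u$ to half of its first-layer pre-activations. The input sets random thresholds $z$ for those neurons, and uses the other half to choose offsets $b$ for the second layer. The label slightly modulates the density of each second-layer pre-activation, at a frequency $\tau$ of order $\sqrt{\log h}$.

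The kink of the ReLU detects this modulation with margin of order $\tau^{-2}$. However, the phase of the modulation depends jointly on $u$ and $z$, and it remains unpredictable even given $ch$ bits about $u$. Placing about $\Delta/\log^2h$ independent copies of the problem side by side gives the stated rate. The full proof is in Appendix B.

**Related work.** Near a fixed initialisation, bounds with no polynomial width factor are known for smooth activations (Daniely and Granot, 2019) and for one hidden layer (Magen and Shamir, 2023; Daniely and Granot, 2024). A recent preprint treats deep networks when the Frobenius norms are measured from zero (arXiv:2612.08890). The lower bound of Bartlett et al. (2017) captures the product of spectral norms, but not the width. Nagarajan and Kolter (2019) give problems on which uniform convergence fails, whereas here it succeeds and PAC-Bayes fails.

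Hiding a label in a periodic modulation is an idea from continuous learning with errors (Bruna et al., 2021). Our analysis of it is a collision estimate in the style of the leftover hash lemma. The proof of (3) adapts the isoperimetric argument of Bubeck and Sellke (2021).

## 5 CONCLUSION

We have bounded the complexity of PAC-Bayesian margin arguments over all priors and proxies. Theorem 4 shows that the width factor for ReLU networks is intrinsic to the method, even at a Gaussian initialisation. A concentration result that removes it must use more than layer norms, distance from initialisation and margin. It could, for instance, use properties of the data or of the training algorithm.

Theorems 2 and 3 show that the limitation already appears in convex linear problems. They also quantify how much distribution-dependent priors recover.

Two quantitative questions remain. We have not determined the joint dependence on dimension and margin for the trace norm. We also do not know whether distribution-dependent priors attain the factor $\sqrt h$ for networks.

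## A UPPER BOUNDS IN THEOREMS 2 AND 3

By Lemma 1 it suffices to bound $\kappa^*$ and $\Gamma$. The bounds on $\Gamma$ use output perturbation of regularised minimisers (Chaudhuri et al., 2011). Write $\ell(t)=(1-t)_+$ for the hinge loss.

### A.1 The trace norm

Define
$$\tilde X=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix},\qquad\rho=\frac12\begin{pmatrix}(WW^\top)^{1/2}&W\\W^\top&(W^\top W)^{1/2}\end{pmatrix}+\frac{1-\|W\|_1}{2n}I.$$
Then $\rho$ is a density matrix, meaning positive semidefinite with unit trace, and $\operatorname{tr}(\rho\tilde X)=\langle W,X\rangle$.

Put $s=(2n)^{-1/4}$ and $T=\lceil2\cdot10^4\gamma^{-2}\rceil$. For a $2n\times2n$ matrix $R$, let $Q[R]$ be the law of the average of $T$ independent predictors
$$X\mapsto(R\xi+s\xi')^\top\tilde X\,(R\xi+s\xi'').$$
When $R=\sqrt\rho$, each has mean $\operatorname{tr}(\rho\tilde X)$. The four terms of its expansion are uncorrelated, with variances at most $2$, $s^2$, $s^2$ and $2ns^4=1$. By Chebyshev's inequality, $Q[\sqrt\rho]$ is a $(\gamma,10^{-3})$-proxy. Conditioning on the vectors $\xi$ gives
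$$\operatorname{KL}(Q[R],Q[R'])\le T\sqrt{2n}\,\|R-R'\|_F^2.\tag{4}$$
With the prior $Q[0]$, this proves $\kappa^*\le C\gamma^{-2}\sqrt n$.

For the oracle bound, put $\lambda=10^{-3}/\log(2n)$ and let $\rho_S$ minimise
$$\frac1m\sum_i\ell\big(y_i\operatorname{tr}(\rho\tilde X_i)/\gamma\big)+\lambda\operatorname{tr}(\rho\log\rho)$$
over density matrices. On a separable sample its hinge loss is at most $10^{-3}$. Hence $Q_S=Q[\sqrt{\rho_S}]$ has $\hat L(Q_S)\le3\cdot10^{-3}$.

Let $\rho,\rho'$ be the minimisers for neighbouring samples, and put $D=\operatorname{tr}\big((\rho-\rho')(\log\rho-\log\rho')\big)$. Adding the two optimality conditions gives $\lambda D\le2\|\rho-\rho'\|_1/(\gamma m)$. The quantum Pinsker inequality gives $\|\rho-\rho'\|_1^2\le D$, so $D\le(2/(\lambda\gamma m))^2$.

Expanding in the two eigenbases and using $(\sqrt a-\sqrt b)^2\le(a-b)\log(a/b)$ shows that $\|\sqrt\rho-\sqrt{\rho'}\|_F^2\le D$. By (4), we may take $\Gamma=C\gamma^{-4}\sqrt n\log^2n$. ∎

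### A.2 Schatten norms

**A feature map.** We make explicit an approximate Hilbert space factorisation, of the kind known for interpolation spaces (Pisier, 2010). Choose $k_0$ with $n2^{-k_0}\le\gamma/8$. On sequences $A=(A^k)_{k=1}^{k_0}$ of matrices, define
$$\langle A,A'\rangle=\sum_k2^{-kp}\langle A^k,A'^k\rangle,\qquad|A|_s^s=\sum_k2^{-kp}\|A^k\|_s^s.$$
Hölder's inequality holds for these norms, and each is the Schatten norm of a rescaled block-diagonal matrix.

Expanding the singular values of $W$ in binary gives $W=\sum_{k\ge1}2^{-k}\Pi^k$, where each $\Pi^k$ is a partial isometry. Since $t\mapsto t^p$ is superadditive, $\sum_k2^{-kp}\operatorname{rank}\Pi^k\le1$. So $\Pi=(\Pi^k)_{k\le k_0}$ has $|\Pi|_s\le1$ for every $s\ge1$.

Put $Y=(2^{k(p-1)}X)_{k\le k_0}$. Then $|\langle W,X\rangle-\langle\Pi,Y\rangle|\le\gamma/8$. If $X$ has singular values $\sigma_l$, the weighted number of singular values of $Y$ above $t$ is
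$$\sum_l\ \sum_{k:\,2^{k(p-1)}\sigma_l>t}2^{-kp}\le2\sum_l(\sigma_l/t)^q\le2t^{-q}.$$

Let $J=\lceil\log_2(8/\gamma)\rceil$. Let $Y_0$ be the part of $Y$ with singular values above $1$. For $1\le j\le J$, let $Y_j$ be the part with singular values in $(2^{-j},2^{1-j}]$. The remainder has spectral norm at most $\gamma/8$, so
$$\Big|\langle W,X\rangle-\sum_{j=0}^J\langle\Pi,Y_j\rangle\Big|\le\gamma/4.\tag{5}$$
Set $s=1+Jq$. Since $q>2$, the tail bound gives
$$|Y_j|_2^2\le C_p2^{j(q-2)}\quad(j\ge0),\qquad|Y_j|_s\le4\cdot2^{-j}\quad(j\ge1).\tag{6}$$

**Data-free prior.** The feature $\sum_jY_j$ has squared Hilbert norm at most $C_p\gamma^{2-q}$. By (5), the predictor $\langle\Pi+c_p\gamma^{q/2}\xi,\sum_jY_j\rangle$ is a $(\gamma,10^{-3})$-proxy. Its divergence from the centred Gaussian of the same variance is at most $C_p\gamma^{-q}$.

**Distribution-dependent prior.** Let $s'=s/(s-1)$ and $\lambda=10^{-3}/(2J+2)$. Give each scale its own weights, with objective
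$$\frac1m\sum_i\ell\Big(\frac{2y_i}\gamma\sum_{j=0}^J\langle A_j,Y_j(X_i)\rangle\Big)+\lambda\sum_{j=0}^J\big(|A_j|_2^2+|A_j|_{s'}^2\big).$$
For $j=0,\dots,J$ in turn, do the following.

1. Minimise over $A_j,\dots,A_J$, with the earlier weights held fixed.
2. Replace $A_j$ by $A_j+\varsigma_j\xi_j$, where $\varsigma_j=c_p\gamma\,2^{-j(q-2)/2}/(J+1)$.
3. Fix this value and drop its penalty.

Let $Q_S$ be the law of the final predictor. On a separable sample, the choice $A_j=\Pi$ shows that the first minimum is at most $10^{-3}$. By (6), each addition of noise raises the expected objective by at most $10^{-3}/(J+1)$. Hence $\hat L(Q_S)\le2\cdot10^{-3}$.

At stage $j$, fix the earlier weights. Let $\delta_l$, for $l\ge j$, be the differences between the minimisers for neighbouring samples, and put
$$E^2=\sum_{l\ge j}\big(|\delta_l|_2^2+|\delta_l|_{s'}^2/s\big).$$
For $1<s'\le2$, the squared Schatten $s'$-norm is $2(s'-1)$-strongly convex with respect to that norm (Ball et al., 1994). Adding the two optimality conditions and using (6),
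$$2\lambda E^2\le\frac4{\gamma m}\sup_X\sum_{l\ge j}|\langle\delta_l,Y_l(X)\rangle|\le\frac{C_p2^{-j}\sqrt s}{\gamma m}\,E.$$
It follows that
$$\frac{|\delta_j|_2^2}{\varsigma_j^2}\le\frac{C_pJ^52^{j(q-4)}}{\gamma^4m^2}.$$
Summing over the stages with the chain rule gives $\Gamma=C_pJ^6\gamma^{-\max(4,q)}$. ∎

## B PROOF OF THEOREM 4

Write $h=2n$. An event holds *with overwhelming probability* if it fails with probability at most $e^{-c\sqrt h}$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put $\mu(t)=\int(t+b)_+\varphi(b)\,db$.

The parameters are
$$N=2\lfloor c_0n/2\rfloor,\quad\tau=C_1\sqrt{\log h},\quad\epsilon=c_1/\tau^2,\quad\theta=C_2\gamma\log h,\quad T=\lfloor B^2/(2\theta^2)\rfloor.$$
The absolute constants $c_0,C_1,c_1,C_2$ are fixed in that order, with $c_0,c_1$ small and $C_1,C_2$ large. The assumption $\gamma\le c/\log h$ then makes $\theta$ as small as required. We also have $1\le T\le h$ and $T\ge c\Delta/\log^2h$.

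### B.1 The initialisation

Write the first $N$ rows of $\sqrt h\,W_2^0$ as $[A_1\ A_2]$, with blocks of size $N\times n$. Put $v_k=(-1)^k$ and
$$a(z,u)=h^{-1/2}A_1(z+u)_+,\qquad z\in[-2,2]^n,\quad u\in[-1,1]^n.$$
The initialisation has the following properties with overwhelming probability.

- **(I1)** The $h$ singular values of $W_1^0$ lie in $[1/3,3]$. Also $\|W_2^0\|_\infty\le3$ and $\|W_3^0\|_F\le2$.
- **(I2)** For each $A\in\{A_1,A_2\}$ and every non-zero $\beta\in\mathbb R^N$, at least $0.49n$ coordinates of $A^\top\beta$ are positive, and at least $0.9n$ have modulus at least $\|\beta\|/10$.
- **(I3)** For independent uniform $z$ and $u$, we have $|N^{-1}\sum_kv_k\mu(a_k(z,u))|\le h^{-1/4}$ with overwhelming probability.

Property (I1) is the usual estimate for Gaussian singular values. For (I2), take $c_0$ small. The VC inequality then shows that the empirical distribution of the columns gives every halfspace its Gaussian measure to within $0.01$. Both claims follow, since $2\Phi(0.1)-1<0.08$.

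For (I3), fix $z$ and $u$. The coordinates $a_k$ are then independent, identically distributed centred Gaussians of variance at most $9/2$. As $\sum_kv_k=0$ and $\mu$ is 1-Lipschitz, the inequality fails with probability at most $2e^{-N/(9\sqrt h)}$. Fubini's theorem and Markov's inequality give (I3).

Fix such an initialisation. The next lemma lets the input choose the second-layer offsets.

**Lemma 3.** *There is a $C$-Lipschitz map $\iota:\mathbb R^N\to\mathbb R^n$ with $\iota(0)=0$ and $h^{-1/2}A_2\,\iota(b)_+=b$ for all $b$.*

*Proof.* The function $\Psi(\lambda)=\frac12\|(A_2^\top\lambda)_+\|^2$ has Lipschitz gradient $A_2(A_2^\top\lambda)_+$. For almost every $\lambda$, its Hessian in direction $\beta$ is the sum of $(A_2^\top\beta)_j^2$ over those $j$ with $(A_2^\top\lambda)_j>0$. By (I2), this is at least $0.39n\|\beta\|^2/100$.

Hence $\Psi$ is strongly convex, and $\nabla\Psi$ is a bijection with a $(C/n)$-Lipschitz inverse. Take $\iota(b)=A_2^\top(\nabla\Psi)^{-1}(\sqrt h\,b)$, and note that $\|A_2\|_\infty\le3\sqrt h$. ∎

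### B.2 The distributions

Let $\omega=(\omega_1,\dots,\omega_T)$, with $\omega_t\in\mathbb R^n$. Apply $\mathsf u=2\Phi-1$ coordinatewise. This map is 1-Lipschitz and takes a standard Gaussian to the uniform law on $[-1,1]^n$. Choose orthonormal vectors $e_1,\dots,e_T$ in the $h$-dimensional kernel of $W_1^0$.

An example from $\mathcal D_\omega$ is generated as follows.

1. Draw $t\in\{1,\dots,T\}$, $y\in\{\pm1\}$ and $z\in[-2,2]^n$ uniformly.
2. Put $u'=\mathsf u\big((\omega_t+\epsilon\xi)/\sqrt{1+\epsilon^2}\big)$ and $a'=a(z,u')$.
3. Draw $b_1,\dots,b_N$ independently, with densities $\varphi(b)\varrho_k(b,a'_k)$, where
$$\varrho_k(b,a)=1-\tfrac14yv_k\operatorname{Re}\Big[e^{\mathrm i\tau a}\big(e^{\mathrm i\tau b}-e^{-\tau^2/2}\big)\Big].$$
These densities integrate to one, and $1/2\le\varrho_k\le3/2$.
4. Let $x$ be the projection onto the unit ball of $\tfrac12e_t+\theta h^{-1/2}(W_1^0)^\dagger(z,\iota(b))$, where $\dagger$ denotes the pseudoinverse.

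### B.3 The margin

Put $u_t=\mathsf u(\omega_t)$, and let $f_\omega$ have weights
$$W_1=W_1^0+2\theta h^{-1/2}\sum_t(u_t,0)\,e_t^\top,\qquad W_2=W_2^0,\qquad W_3=N^{-1/2}(v,0)^\top.$$
The change in the first layer has squared Frobenius norm at most $2\theta^2T\le B^2$. The entries of the $u_t$ are independent, bounded and centred, so with overwhelming probability this change has spectral norm at most $C\theta\le1$. The change in the last layer has norm at most $3$. Thus $f_\omega\in\mathcal N_B$ with overwhelming probability.

Also with overwhelming probability $\|b\|\le C\sqrt h$, so the projection in step 4 does nothing. The range of $(W_1^0)^\dagger$ is orthogonal to every $e_t$. Lemma 3 therefore gives
$$f_\omega(x)=\theta\sqrt{\frac Nh}\cdot\frac1N\sum_kv_k\big(a_k(z,u_t)+b_k\big)_+.\tag{7}$$

We first evaluate the sum with $a'$ in place of $a(z,u_t)$. Three integrations by parts give
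$$\int_0^\infty s\,\varphi(s-a)\cos(\tau s)\,ds=-\frac{\varphi(a)}{\tau^2}+O\Big(\frac{1+|a|}{\tau^3}\Big).$$
The term $e^{-\tau^2/2}$ in $\varrho_k$ is absorbed in the same error, so
$$\mathbb E\big[yv_k(a'_k+b_k)_+\mid a',y\big]=yv_k\mu(a'_k)+\frac{\varphi(a'_k)}{4\tau^2}+O\Big(\frac{1+|a'_k|}{\tau^3}\Big).$$
By (I1), $N^{-1}\|a'\|^2\le C$. Jensen's inequality then gives $N^{-1}\sum_k\varphi(a'_k)\ge c$, and the errors average to $O(\tau^{-3})$. Property (I3) controls the terms involving $\mu$.

The $b_k$ are conditionally independent and uniformly sub-Gaussian. So with overwhelming probability the average is within $h^{-1/4}$ of its conditional mean, and
$$\frac1N\sum_kyv_k(a'_k+b_k)_+\ge\frac c{\tau^2}.$$

Finally, $\|u_t-u'\|\le4\epsilon\sqrt n$ with overwhelming probability. Restoring $a(z,u_t)$ therefore changes the average by at most $C\epsilon$. For $c_1$ small and $C_2$ large, (7) gives $yf_\omega(x)\ge c\theta/\tau^2>\gamma$. This proves (E2) with $\eta=e^{-c\sqrt h}$.

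### B.4 A fixed classifier is rarely accurate

**Lemma 4.** *There is an absolute $c_2>0$ with the following property. Fix $t$ and $y$, and condition $\omega_t$ on any event of probability $\alpha\ge e^{-c_2n/5}$. Then the law of $(z,b)$ is within total variation $1/100$ of $\operatorname{Unif}[-2,2]^n\otimes\mathcal N(0,I_N)$.*

*Proof.* The conditional law $\nu$ of $u'$ has density at most $1/\alpha$ with respect to the uniform law, and $u'$ is still independent of $z$. The density of $(z,b)$ with respect to the stated product law is
$$\mathcal L=\mathbb E_{u\sim\nu}\prod_k\varrho_k(b_k,a_k(z,u)).$$
Expand the product into exponentials $e^{\mathrm i\tau\langle\beta,a\rangle}$, with $\beta\in\{0,\pm1\}^N$. The constant term is $1$, and every other coefficient has modulus at most $1$. Hence
$$\mathbb E|\mathcal L-1|\le\sum_{\beta\ne0}\sqrt{F_\beta},\qquad F_\beta=\mathbb E_z\Big|\mathbb E_{u\sim\nu}\,e^{\mathrm i\tau\langle\beta,a(z,u)\rangle}\Big|^2.\tag{8}$$

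Put $w=\tau h^{-1/2}A_1^\top\beta$, and expand the square using independent $u,\tilde u\sim\nu$. The expectation over $z$ factorises, and coordinate $j$ has phase $w_j\big((z_j+u_j)_+-(z_j+\tilde u_j)_+\big)$.

This phase is $0$ when $z_j\le-1$, and $w_j(u_j-\tilde u_j)$ when $z_j\ge1$. Each event has probability $1/4$. So the $j$th factor has modulus at most
$$\frac12+\frac12\Big|\cos\frac{w_j(u_j-\tilde u_j)}2\Big|\le\chi_j:=\exp\Big(-\frac14\sin^2\frac{w_j(u_j-\tilde u_j)}2\Big).$$

Let $r=\max\{1,\,h/(\tau^2\|\beta\|^2)\}$. By (I2), at least $0.9n$ indices satisfy $r\min(1,w_j^2)\ge1/100$.

Under the uniform law, $u_j-\tilde u_j$ has density at most $1/2$ on $[-2,2]$. The sine above therefore has modulus below $s$ with probability at most $Cs(1+1/|w_j|)$. In particular, its square exceeds $c\min(1,w_j^2)$ with probability at least $1/2$. For the $0.9n$ indices we conclude that $\mathbb E_{\rm unif}\,\chi_j^r\le e^{-c_2}$, where $c_2$ does not depend on the other constants.

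Jensen's inequality and the density bound on $\nu$ now give
$$F_\beta\le\Big(\mathbb E_{\nu\otimes\nu}\prod_j\chi_j^r\Big)^{1/r}\le\big(\alpha^{-2}e^{-0.9c_2n}\big)^{1/r}\le e^{-c_2n/(2r)}.$$
There are at most $(2N)^k$ vectors $\beta$ with $\|\beta\|^2=k$. So (8) is at most
$$\sum_{k\ge1}(2N)^ke^{-c_2\tau^2k/8}+3^Ne^{-c_2h/8}.$$
For $c_0$ small and $C_1$ large, this tends to zero as $h\to\infty$. ∎

Fix a $\pm1$-valued classifier $g$, and let $\mathcal A_t$ be the event $\mathbb E[yg(x)\mid\omega_t,t]\ge0.05$. For fixed $t$, the input is a function of $(z,b)$. If $\mathbb P(\mathcal A_t)\ge e^{-c_2n/5}$, Lemma 4 would give $\mathbb E[yg(x)\mid\mathcal A_t,t]\le0.02$, a contradiction.

The events $\mathcal A_t$ are independent, and $\mathbb E[yg(x)\mid\omega]\ge0.1$ requires at least $T/20$ of them to occur. This has probability at most $2^Te^{-c_2nT/100}$. Thus (E1) holds with $\Lambda=chT$.

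### B.5 The PAC-Bayes complexities

The data-free part of Theorem 1 gives $\kappa^*,m_{\rm free}\ge chT\ge ch\Delta/\log^2h$.

An example with index $t$ uses one noisy copy $\omega_t+\epsilon\xi$. With probability at least $0.99$, no index occurs more than $C(m/T+\log h)$ times in the sample. The family therefore has resolution
$$M=C(m/T+\log h)\log^2h.$$
For $m\le h^3$, the oracle part of Theorem 1 applies. It shows that Definition 1 can be met only if
$$m+1\ge\frac{chT}{(m/T+\log h)\log^2h}.$$
Hence $m_{\rm oracle}\ge cT\sqrt h/\log h\ge c\sqrt h\,\Delta/\log^3h$.

For the upper bound, add independent Gaussian noise of standard deviation $c\gamma/\sqrt h$ to every weight. With probability at least $1-10^{-3}$, each layer changes by at most $\gamma/200$ in spectral norm. The output then changes by at most $3\cdot5^2\gamma/200<\gamma/2$. The divergence from the same Gaussian centred at the initialisation is at most $Ch\Delta$, and Lemma 1 applies.

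### B.6 Uniform convergence

We first show that $x$ is a Lipschitz image of a Gaussian vector, given $(\omega,t,y)$. Generate $z$ as $2\mathsf u(\xi')$. Generate $b_k$ from a standard Gaussian $\zeta_k$ by solving
$$\int_{-\infty}^{b_k}\varphi(b)\varrho_k(b,a'_k)\,db=\Phi(\zeta_k).$$
Both Gaussian tails at $\zeta_k$ are at most $3/2$ times the corresponding tails at $b_k$. Since $\varphi\circ\Phi^{-1}$ is concave and symmetric about $1/2$, it follows that $\varphi(\zeta_k)\le\frac32\varphi(b_k)$. Hence $|\partial b_k/\partial\zeta_k|\le3$.

Next, $|\partial_a\varrho_k|\le\tau/2$ and $\int\varphi\,\partial_a\varrho_k\,db=0$. Therefore
$$\Big|\frac{\partial b_k}{\partial a'_k}\Big|\le\tau\,\frac{\min\{\Phi(b_k),1-\Phi(b_k)\}}{\varphi(b_k)}\le2\tau.$$
By (I1) and Lemma 3, $x$ is a $(C\theta\tau/\sqrt h)$-Lipschitz function of $(\xi,\xi',\zeta)$.

Every $f\in\mathcal N_B$ is 64-Lipschitz. Let $\bar f(t,y)$ be its mean under $\mathcal D_\omega$ given $(t,y)$, and call an example *atypical for $f$* if $|f(x)-\bar f(t,y)|>\gamma/4$. By Gaussian concentration, this has probability at most $\pi_0=e^{-ch/\log^3h}$. The separable distributions in Theorem 1 condition $\mathcal D_\omega$ on an event of probability at least $1/2$, so the same bound holds for them after adjusting $c$.

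By the dual Sudakov inequality (Ledoux and Talagrand, 1991), a Euclidean ball of radius $B$ has an $s$-net in any norm with log-cardinality at most $C(B\,\mathbb E\|\xi\|/s)^2$. Applying this to each layer in the spectral norm gives a uniform $(\gamma/4)$-net inside $\mathcal N_B$ of log-cardinality at most $Ch\Delta$.

The number $K$ of atypical sample points for a fixed net element satisfies $\mathbb E\,\pi_0^{-K/2}\le e^{m\sqrt{\pi_0}}$. So with probability $1-\delta/2$, simultaneously over the net,
$$K\le m\sqrt{\pi_0}+C\big(\Delta\log^3h+\log(2/\delta)\big).$$
By Hoeffding's inequality, with probability $1-\delta/2$, each of the $2^{2T}$ sets of pairs $(t,y)$ has probability at most its empirical frequency plus $C\sqrt{(T+\log(2/\delta))/m}$.

Given $f$, choose a net element $f'$ within $\gamma/4$ of it, and let $\mathcal B=\{(t,y):y\bar f'(t,y)\le\gamma/2\}$. Outside $\mathcal B$, every error of $f$ is atypical for $f'$. Inside $\mathcal B$, every typical example has $yf(x)\le\gamma$. Hence
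$$L(f)\le\mathbb P(\mathcal B)+\pi_0\le\hat L_\gamma(f)+\frac Km+C\sqrt{\frac{T+\log(2/\delta)}m}+\pi_0.$$
Since $T\le\Delta$, this proves (3) whenever its square-root term is at most one. Otherwise (3) is trivial. ∎

## C PROOF OF COROLLARY 1

**Pure privacy.** Fix any sample $S_0$ and put $P_0=Q_{S_0}$, so that $Q_S\le e^mP_0$ for all $S$. On the distribution chosen in the data-free part of Theorem 1, success implies $1/2\le2e^{m-\Lambda}$. Thus $m\ge\Lambda-2$.

Conversely, a prior nearly attaining $\kappa^*$ gives mass at least $e^{-C(\kappa^*+1)}$ to predictors of error at most $1/100$, on every separable distribution. Draw $e^{C(\kappa^*+1)}$ predictors from it, with a larger constant $C$, and select one by the exponential mechanism. This needs $O(\kappa^*+1)$ examples (Beimel et al., 2013).

**Approximate privacy.** For the lower bound we use a simple form of the max-information argument of Rogers et al. (2016). Take the distribution chosen in the oracle part of Theorem 1, and put $Q^{(i)}=\mathbb E[Q_S\mid z_1,\dots,z_i]$.

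Privacy gives $Q^{(i)}(E)\le e\,Q^{(i-1)}(E)+\delta$ for every $E$. The set on which $Q^{(i)}>2e\,Q^{(i-1)}$ therefore has $Q^{(i)}$-measure at most $2\delta$. Given $z_1,\dots,z_i$, the output has law $Q^{(i)}$. By a union bound, with probability at least $1-2m\delta\ge3/4$,
$$\frac{dQ_S}{dQ^{(0)}}(g)\le(2e)^m\le e^{2m}.$$
Success and (1) now give $1/4\le0.021+200e^{2m-\Lambda/(4m+2)}$, so $m\ge c\sqrt\Lambda$. The bound $c\gamma^{-2}$ in Theorem 3 holds for all learners.

For the upper bounds, recall that adaptively composed Gaussian mechanisms are $(1,\delta)$-private when their squared ratios of sensitivity to noise sum to at most $c/\log(2/\delta)$ (Bun and Steinke, 2016). In Appendix A.2 this sum is $O(\Gamma/m^2)$.

In Appendix A.1, fix two neighbouring samples and condition on the vectors $\xi$. The squared ratio is a positive semidefinite Gaussian quadratic form with mean $O(\Gamma/m^2)$. It is therefore $O(\Gamma\log(2/\delta)/m^2)$ except with probability $\delta/2$.

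In both cases, $m=C(\sqrt\Gamma+1)\log(2/\delta)$ suffices for privacy. By the proof of Lemma 1, $L(Q_S)\le1/10$ with probability at least $9/10$, and Markov's inequality gives success. ∎
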